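# The communication cost of outcome-free records for pointwise conditional treatment effects

Claude

*Autonomous unpublished manuscript*

## Abstract

Pooling labeled records with outcome-free covariate-treatment records can improve the minimax rate for a conditional average treatment effect at a point. We ask how many bits this improvement costs when the samples have different owners. A study holds $n$ labeled records, and a registry holds $m$ independent outcome-free records from the same population. We assume a known uniform design on $[0,1]^d$, exchangeability, overlap, and binary responses. The public Hölder orders are $\alpha,\beta\in(0,1]$ for the propensity and control mean and $\gamma\in[1,3]$ for the contrast, with $\alpha+\beta<\gamma d/(2\gamma+d)$.

For every error order between the pooled and labeled-only rates, we determine the required number of bits within a factor of order $(\log n)^3$. We do so for one message from the registry and for unrestricted interaction. Away from three explicit boundaries, the bounds match up to constants. When $n+m$ is a power of $n$ strictly inside the product-of-counts regime, attaining the pooled rate costs the same order as listing all of one party's records near the target. Beyond that regime, further registry records no longer improve the pooled rate, but they reduce its communication cost down to a polynomial floor.

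## 1 Introduction

This paper determines how much communication is needed to benefit from treatment records held by someone else. With $n$ labeled and $m$ outcome-free records in one place, [CS] shows that the minimax absolute error for the conditional effect at the center of the cube has order

$$
r_*(n,m)=\max\left\{n^{-1/D},\ (nN)^{-1/(D+d/S)}\right\},
\qquad N=n+m,\quad S=\alpha+\beta,\quad D=2+\frac d\gamma .
$$

The product $nN$ comes from close pairs of records. When $m\gg n$, almost every useful pair has one member in each sample. If a chart-review study and a registry keep their data separately, neither can see these pairs. Could the registry send a short summary instead, such as a fitted propensity model?

We keep the model of [CS], which has a known uniform design, a common population, and public orders $\alpha,\beta\in(0,1]$ and $\gamma\in[1,3]$. We assume $S<d/D$, since otherwise the study attains the pooled rate alone. For a target error $\eta$ between $r_*(n,m)$ and $r_*(n,0)$, put

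$$
\delta=\eta^{1/S},\qquad \bar\delta=(n^2\eta^D)^{-1/d}.
$$

Confounding must be removed down to scale $\delta$, and the study can remove it down to scale $\bar\delta$ by itself. Up to logarithmic factors, the number of bits necessary and sufficient for error of order $\eta$ is

$$
\underbrace{\frac1{\eta^2}\left(\bar\delta^{2\alpha}+\frac1{N\delta^d}\right)}_{B_0^{\leftrightarrow}(\eta):\ \text{with interaction}},
\qquad
\underbrace{\frac1{\eta^2n\delta^d}\left(\delta^{2\alpha}+\min\left\{1,\frac1{N\delta^d}\right\}\right)}_{B_0^{\to}(\eta):\ \text{one registry message}} .
\tag{1}
$$

Theorems 1 and 2 also identify the logarithmic factors, except near three boundaries. There are three consequences.

First, compression saves at most a constant factor in the product-of-counts regime. Suppose $N\asymp n^\nu$ with $1<\nu<q_*:=d/(SD)$, and let $h=r_*(n,m)^{1/\gamma}$ be the localization width. The pooled rate requires order $Nh^d\log n$ bits in one message, or order $nh^d\log n$ bits with interaction. These are the costs of listing every registry record, or every study record, in the window.

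Second, registry records remain useful after the pooled rate saturates at $N=n^{q_*}$. They reduce the required communication by a power of $n$, until it reaches a floor that no registry size removes. This floor depends on $\alpha$ separately from $S$.

Third, sufficiently small polynomial budgets give no improvement on the labeled-only rate, however large the registry is.

Sections 2 and 3 give related work and the model. Section 4 constructs the protocols, Section 5 states the converse and its consequences, and Section 6 discusses limitations. The appendices contain the proofs.

## 2 Related work

The closest statistical result is [CS, Theorem 2], which gives the pooled rate above. Its supervised exponents are those of Kennedy et al. [2024]. Hou and Li [2026] also establish those exponents under uniform design, and show that rough designs can give slower rates. All three papers allow unrestricted access to the records.

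We borrow the guarded local fit with separate record roles from [CS]. We also borrow its use of overlapping bumps to make isolated labeled records uninformative. The underlying sign mixtures and second-order corrections follow Robins et al. [2009a, 2009b].

The closest communication results concern unlimited *paired* samples whose coordinates are divided between two parties. Hadar et al. [2019] find squared error of order $1/B$ for a binary or Gaussian correlation with $B$ bits. Liu [2021] shows that interaction saves a logarithmic factor in pointwise joint-density estimation. His converse bounds the symmetric data-processing constant of Liu et al. [2017] for biased Bernoulli pairs. Our Lemma 3 is a bound of this kind, allowing unequal sparsity and one sub-Gaussian input. Its logarithm of a ratio of densities parallels lopsided set disjointness [Pătraşcu, 2011]. The tensorization in Lemma 4 is the known argument from this literature, in the direct-sum form of Barak et al. [2013].

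Our samples are finite and unpaired, and they are dependent under both testing mixtures because they share a propensity. Lemma 5 supplies the reduction that makes bounds for testing independence applicable.

Andoni et al. [2019] observed that larger samples can reduce communication in two-party testing of discrete distributions. Gopalan et al. [2025] study bilinear expectations when each party knows its distribution exactly. Szabó and van Zanten [2020] and Zaman and Szabó [2022] treat nonparametric estimation from machines that hold the same type of data. These results do not give the budgets in (1).

## 3 Setup and assumptions

Constants $c,C>0$ depend only on the public parameters $d,\alpha,\beta,\gamma,L,\varepsilon$, and on $\kappa$ when it appears. The same applies to the threshold in "sufficiently large $n$." Logarithms are natural, and $\mathrm e$ is their base.

### 3.1 Primitive variables and identifying restrictions

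Fix $d\ge1$, $\alpha,\beta\in(0,1]$, $\gamma\in[1,3]$, $L>1/2$, and $\varepsilon\in(0,1/2)$. The norm $\|\cdot\|_{H^s}$ is the maximum of the suprema of the partial derivatives through order $\lceil s\rceil-1$ and the $(s-\lceil s\rceil+1)$-Hölder seminorms of those of top order.

**Definition 1 (Law class).** The class $\mathcal M$ consists of laws of $(X,A,Y(0),Y(1))$ with the following properties.

- **(Design.)** $X$ is uniform on $[0,1]^d$.
- **(Exchangeability.)** $A,Y(0),Y(1)$ are binary, and $A\perp(Y(0),Y(1))\mid X$.
- **(Overlap.)** The propensity $e(x)=E[A\mid X=x]$ lies in $[\varepsilon,1-\varepsilon]$.
- **(Smoothness.)** With $\mu_a(x)=E[Y(a)\mid X=x]$ and $\tau=\mu_1-\mu_0$, each of $\|e\|_{H^\alpha}$, $\|\mu_0\|_{H^\beta}$, $\|\tau\|_{H^\gamma}$ is at most $L$.

The observed response is $Y=Y(A)$. The target is $\tau(x_0)$, where $x_0=(1/2,\dots,1/2)$.

### 3.2 Communication experiment and risk

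**Definition 2 (Protocols).** The study holds $n$ independent copies of $(X,A,Y)$. The registry independently holds $m$ copies of $(X,A)$ from the same law. Both may use public and private randomness.

In a $B$-bit protocol, they exchange at most $B$ bits in total. The previous bits and public randomness determine who speaks next and when the exchange ends. The study then outputs an estimate $T$. The protocol is *one-way* if only the registry speaks.

Write $R^{\leftrightarrow}(n,m,B)$ for the infimum of $\sup_{P\in\mathcal M}E_P|T-\tau(x_0)|$ over all $B$-bit protocols. Define $R^\to(n,m,B)$ in the same way for one-way protocols. The symbol $\bullet$ stands for either type.

We use one result from [CS]. By its Theorem 2, the minimax risk with pooled data is between $cr_*(n,m)$ and $Cr_*(n,m)$ for all $n\ge2$ and $m\ge0$. Hence every budget satisfies

$$
c\,r_*(n,m)\le R^\bullet(n,m,B)\le C\,r_*(n,0). \tag{2}
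$$

### 3.3 Rate notation

**Assumption 1 (Rough nuisances).** $S<d/D$, equivalently $q_*>1$.

This implies $S<\gamma$ and $2\alpha<d$. Write $r_o(n)=n^{-1/D}$. A target $\eta$ is *admissible* if $r_*(n,m)\le\eta\le r_*(n,0)$. Set

$$
h=\eta^{1/\gamma},\qquad \delta=\eta^{1/S},\qquad V=n\eta^D,\qquad \bar\delta=(nV)^{-1/d}.
$$

For admissible targets, substitution gives

$$
\begin{gathered}
V\ge1,\qquad N\delta^dV\ge1,\qquad nh^d=V\eta^{-2},\\
\delta\le\bar\delta\le n^{-1/d}\le h,\qquad
n\delta^d\le n^{-\kappa_0},\quad\text{where }\kappa_0=\frac{q_*-1}{q_*+1}.
\end{gathered}\tag{3}
$$

Also, $1/\eta$ lies between two fixed positive powers of $n$. With $B_0^\bullet$ from (1), define

$$
B^{\leftrightarrow}(\eta)=B_0^{\leftrightarrow}(\eta)\log n,
\qquad
B^\to(\eta)=B_0^\to(\eta)\log\left(\mathrm e+\frac1{N\delta^d}\right).
$$

By (3), $B_0^\bullet(\eta)\ge\eta^{-2\beta/S}$, so both budgets are at least a positive power of $n$.

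## 4 Estimation with limited communication

Fix an admissible $\eta$. Let $C_h$ be the cube of side $h$ centered at $x_0$. Let $\nu_h$ be its uniform law, with density $w=h^{-d}1_{C_h}$.

At level $j$, divide $C_h$ into $K_j=2^{jd}$ cells of side $\ell_j=h2^{-j}$. Let $e_j$ be the cellwise average of $e$. Let $j_0$ and $j_1$ be the first levels with $\ell_j\le\bar\delta$ and $\ell_j\le\delta$, respectively. If $m<n$, set $j_1=j_0$ and use no communication. In that case (3) gives $\bar\delta^d\le2\delta^d$, so $\ell_{j_1}\asymp\delta$ always.

The level-$j$ histogram of $k$ treatment records is

$$
\hat e_j(x)=\frac1{k\ell_j^d}\sum_{i=1}^kA_i\,1\{X_i\text{ is in the level-}j\text{ cell of }x\}.
$$

Below, $\hat e_j$ denotes the registry's histogram. The study reserves its first $n_1=\lfloor n/2\rfloor$ records for responses and builds a level-$j_0$ histogram $\hat e^{\rm st}$ from the rest.

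Let $r(x)$ list the monomials of degree at most two in $(x-x_0)/h$, with the constant first. Let $\bar r$ be its level-$j_1$ cellwise average. The smallest eigenvalue $\lambda_0>0$ of $\int rr^\top d\nu_h$ depends only on $d$. Define

$$
\mathbf Q=E[w\,\bar r r^\top A(A-e_{j_1})],\qquad
\mathbf v=E[w\,\bar r\,Y(A-e_{j_1})],
$$

with all functions evaluated at $X$. Every entry has the form $E[w\psi(A-e_{j_1})]$ for a known $\psi(X,A,Y)$ with $|\psi|\le1$. For a function $u$ on $C_h$ and $k\le n_1$, write

$$
\Psi_k(u)=\frac1k\sum_{i\le k}w(X_i)\psi(X_i,A_i,Y_i)u(X_i).
$$

**Algorithm 1 (Local fit).**

1. Estimate each entry by
$$
\frac1{n_1}\sum_{i\le n_1}w(X_i)\psi(X_i,A_i,Y_i)A_i-\Psi_{n_1}(\hat e^{\rm st})-\text{correction}.
$$
The correction comes from Algorithm 2 or 3, and is zero if $m<n$.
2. If the smallest singular value of $\hat{\mathbf Q}$ is at least $\varepsilon^2\lambda_0/4$, output the first coordinate of $\hat{\mathbf Q}^{-1}\hat{\mathbf v}$, clipped to $[-1,1]$. Otherwise output zero.

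The correction estimates $E[w\psi(e_{j_1}-e_{j_0})]$. With interaction, the study requests this difference at a subsample of its own covariates.

**Algorithm 2 (Queries).** Put $k_0=\min\{n_1,\lceil B_0^{\leftrightarrow}(\eta)/h^d\rceil\}$.

1. If more than $2k_0h^d$ of the study's first $k_0$ covariates lie in $C_h$, stop and output zero.
2. Otherwise the study sends the level-$j_1$ cell indices of those covariates.
3. The registry returns $\hat e_{j_1}-\hat e_{j_0}$ on those cells, rounded to a multiple of $\eta$.
4. The correction is $\Psi_{k_0}$ applied to the returned values.

With one message, the registry must describe the whole window. It sends an unbiased random approximation, built by Maurey's sampling method [Pisier, 1981].

**Algorithm 3 (One summary).** For $j_0<j\le j_1$, set

$$
q_j=m\ell_j^d,\qquad \sigma_j^2=\ell_j^{2\alpha}+\min(1,1/q_j),\qquad V_j=V2^{-(d/2-\alpha)(j_1-j)},
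$$

$$
s_j=\lceil K_j\sigma_j^2/V_j\rceil,\qquad k_j=\min\{K_j,\lceil s_j/\min(1,q_j)\rceil\}.
$$

Let $c_j=\hat e_j-\hat e_{j-1}$, with value $c_{jz}$ on cell $z$.

1. Public randomness selects a uniform set $\mathcal S_j$ of $k_j$ cells.
2. The registry finds the least integer power of two $\Lambda_j$ that is at least $\max\{\sum_{z\in\mathcal S_j}|c_{jz}|,\ k_j\sigma_j\}$.
3. It draws $s_j$ independent symbols. Each equals $(z,\operatorname{sign}c_{jz})$ with probability $|c_{jz}|/\Lambda_j$ for $z\in\mathcal S_j$, and is blank otherwise. It sends $\Lambda_j$ and the unordered multiset of symbols.
4. The study sets $\tilde c_{jz}$ to $K_j\Lambda_j/(k_js_j)$ times the signed multiplicity of $z$.
5. The correction is $\Psi_{n_1}(\sum_j\tilde c_j)$.

**Theorem 1 (Attaining protocols).** Under Definitions 1–2 and Assumption 1, for sufficiently large $n$, every $m\ge0$, every admissible $\eta$, and both protocol types,

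$$
R^\bullet\big(n,m,CB^\bullet(\eta)\big)\le C\eta .
$$

## 5 Sharp communication requirements

**Theorem 2 (Communication lower bounds).** Under Definitions 1–2 and Assumption 1, the following statements hold for sufficiently large $n$, every $m\ge0$, and every admissible $\eta$.

- **(All targets.)** For both protocol types,
$$
B\le \frac{cB^\bullet(\eta)}{(\log n)^3}\quad\Longrightarrow\quad R^\bullet(n,m,B)\ge c\eta .
$$
- **(Exact one-way order.)** Fix $\kappa>0$ and suppose $|\log(N\delta^d)|\ge\kappa\log n$. Then $B\le cB^\to(\eta)$ implies $R^\to(n,m,B)\ge c\eta$.
- **(Exact interactive order.)** Suppose in addition that $N\ge n^{1+\kappa}$ and $\eta\ge n^\kappa r_o(n)$. Then $B\le cB^{\leftrightarrow}(\eta)$ implies $R^{\leftrightarrow}(n,m,B)\ge c\eta$.

The converse allows any number of rounds, whereas Algorithm 2 uses one query and one reply. Inverting the budgets gives the risk at a fixed $B$.

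**Proposition 1 (Minimax rates).** In the same model, for $B\ge1$ define

$$
\begin{aligned}
\rho^{\leftrightarrow}&=\max\left\{(NB)^{-\frac S{2S+d}},\ (n^{4\alpha/d}B)^{-\frac d{2d+2\alpha D}}\right\},\\
\rho^\to&=\max\left\{(nB)^{-\frac S{2\beta+d}},\ \min\left[(nB)^{-\frac S{2S+d}},\ (nNB)^{-\frac S{2S+2d}}\right]\right\},\\
r^\bullet&=\max\left\{r_*(n,m),\ \min[r_*(n,0),\rho^\bullet]\right\}.
\end{aligned}
$$

For sufficiently large $n$, uniformly in $m$ and $B$,

$$
c(\log n)^{-3/2}r^\bullet\le R^\bullet(n,m,B)\le C(\log n)^{1/2}r^\bullet .
$$

**Proposition 2 (Cost of the product-of-counts rate).** In the same model, let $N=n+m_n\asymp n^\nu$ with $1<\nu<q_*$. Put $h=r_*(n,m_n)^{1/\gamma}$. For every budget sequence $B_n$,

$$
\begin{aligned}
R^{\leftrightarrow}(n,m_n,B_n)=O(r_*(n,m_n))
&\iff \liminf_n\frac{B_n}{nh^d\log n}>0,\\
R^{\to}(n,m_n,B_n)=O(r_*(n,m_n))
&\iff \liminf_n\frac{B_n}{Nh^d\log n}>0 .
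\end{aligned}
$$

In this regime, letting the study speak saves a factor of order $N/n$.

When $N\ge n^{q_*}$, the pooled rate is $r_o(n)$. At that target, (1) becomes

$$
B_0^{\leftrightarrow}=n^{2/D}\left(n^{-2\alpha/d}+\frac{n^{q_*}}N\right),\qquad
B_0^\to=n^{2/D+q_*-1}\left(n^{-2\alpha q_*/d}+\frac{n^{q_*}}N\right).
$$

Both costs fall in inverse proportion to $N$ until their first terms dominate.

For a numerical illustration, take the example of [CS], with $d=\gamma=1$ and $\alpha=\beta=1/8$. The labeled-only rate is $n^{-2/7}$, and the pooled rate reaches $n^{-1/3}$ at $N=n^{4/3}$. Up to logarithms, the costs of error $n^{-1/3}$ are as follows.

| Total records $N$ | Interactive bits | One-way bits |
|---|---|---|
| $n^{4/3}$ | $n^{2/3}$ | $n$ |
| $n^{19/12}$ | $n^{5/12}$ | $n^{3/4}$ |
| $n^{5/3}$ or more | $n^{5/12}$ | $n^{2/3}$ |

Now apply Theorem 2 at $\eta=n^{-2/7}$. Up to logarithms, improving the labeled-only order at all requires at least $n^{2/7}$ interactive bits or $n^{3/7}$ one-way bits, for every registry size.

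## 6 Discussion and limitations

The acquisition requirements of [CS] concern the labeled count and the product of counts. When the samples have different owners, the bit budget is a third requirement. It behaves differently on the two sides of $N\delta^d=1$.

When registry records are sparse at scale $\delta$, a one-way message gains nothing in order from a larger registry. An interactive protocol does gain, because each query is more likely to find a neighbor. When the records are dense, averaging within cells reduces the cost of both types of protocol.

A summary also need not be an accurate propensity estimate. The proof of Theorem 1 allows the decoded function to have mean square of order $V\ge1$. Its errors are centered, and the study averages them out.

### 6.1 Limitations and future work

A polylogarithmic gap remains near $N\delta^d=1$. For interactive protocols, it also remains near $N=n$ and near $\eta=r_o(n)$. We do not determine the exact logarithms there.

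The protocols use the known design, a common population, public smoothness orders, and a target point known to both parties. Algorithm 3 also uses public randomness. Higher nuisance smoothness and adaptation are not treated. A bit budget is not a privacy guarantee.

# Appendices

## A Upper-bound proofs

### A.1 Local approximation and sampling

**Lemma 1 (Reduction to moments).** For sufficiently large $n$, if every entry of $\hat{\mathbf Q}$ and $\hat{\mathbf v}$ has expected absolute error $O(\eta)$, then Algorithm 1 has risk $O(\eta)$.

*Proof.* Taylor's theorem gives a bounded vector $\vartheta$ with first coordinate $\tau(x_0)$ and $|\tau-r^\top\vartheta|\le Ch^\gamma$ on $C_h$. Since $E[Y\mid X,A]=\mu_0(X)+A\tau(X)$,

$$
\mathbf v-\mathbf Q\vartheta=\int\bar r\,(e-e_{j_1})\mu_0\,d\nu_h+O(h^\gamma).
$$

On each cell, $\bar r$ is constant and $e-e_{j_1}$ integrates to zero. We may therefore subtract the cell average of $\mu_0$. The right side is then $O(\delta^{\alpha+\beta}+h^\gamma)=O(\eta)$.

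Next,

$$
\mathbf Q=\int rr^\top e(1-e_{j_1})\,d\nu_h+O(\delta/h).
$$

Because $S<\gamma$, we have $\delta/h\to0$. The smallest singular value of $\mathbf Q$ is thus eventually at least $\varepsilon^2\lambda_0/2$.

When the guard passes, use

$$
\hat{\mathbf Q}^{-1}\hat{\mathbf v}-\vartheta
=\hat{\mathbf Q}^{-1}\{(\hat{\mathbf v}-\mathbf v)+(\mathbf v-\mathbf Q\vartheta)+(\mathbf Q-\hat{\mathbf Q})\vartheta\}.
$$

When it fails, the error is at most one and $\|\hat{\mathbf Q}-\mathbf Q\|\ge\varepsilon^2\lambda_0/4$. In both cases the error is at most $C(\eta+\|\hat{\mathbf v}-\mathbf v\|+\|\hat{\mathbf Q}-\mathbf Q\|)$. ∎

We record two variance bounds. A histogram from $k$ records has mean $e_j$. For every fixed $|\varphi|\le1$, it satisfies

$$
\operatorname{Var}\hat e_j(x)\le\frac1{k\ell_j^d},\qquad
\operatorname{Var}\int\varphi\hat e_j\,d\nu_h\le\frac1{kh^d}. \tag{4}
$$

Both bounds follow from the second moment of one summand.

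Let $u$ be a random function independent of the first $n_1$ study records, and put $\bar\psi=E[\psi\mid X]$. Conditioning on $u$ gives $E\Psi_k(u)=\int\bar\psi\,Eu\,d\nu_h$ and

$$
\operatorname{Var}\Psi_k(u)\le\frac{E\int u^2d\nu_h}{kh^d}+\operatorname{Var}\int\bar\psi u\,d\nu_h. \tag{5}
$$

### A.2 The one-way summary

**Lemma 2 (Unbiased compression).** Suppose $m\ge n$. Algorithm 3 uses at most $CB^\to(\eta)$ bits. Its output $\tilde u=\sum_j\tilde c_j$ satisfies, for every fixed $|\varphi|\le1$,

$$
E\tilde u=e_{j_1}-e_{j_0},\qquad E\int\tilde u^2d\nu_h\le CV,\qquad
\operatorname{Var}\int\varphi\tilde u\,d\nu_h\le C\eta^2 .
$$

*Proof.*

1. **Coefficient bounds.** By (4) and smoothness,
$$
Ec_{jz}^2\le C(\ell_j^{2\alpha}+1/q_j)\le C\sigma_j^2/\min(1,q_j).
$$
We claim that $E\Lambda_j^2\le Ck_j^2\sigma_j^2$. For $q_j\ge1$, this follows from Cauchy–Schwarz.

   For $q_j<1$, the sum $\sum_{z\in\mathcal S_j}|c_{jz}|$ is at most $2/q_j$ times the number of registry records in the parents of the selected cells. Given $\mathcal S_j$, this number is binomial with mean at most $2^dk_jq_j$. Also $k_jq_j\ge\min(mh^d,s_j)\ge1$. Its second moment is therefore at most $C(k_jq_j)^2$. The claim follows because $\sigma_j\ge1$.

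2. **Mean square.** Given the registry data, $\tilde c_j$ has mean $c_j$. Conditioning also on $\mathcal S_j$ gives
$$
E\int\tilde c_j^2d\nu_h\le\Gamma_j:=\frac1{k_j}\sum_zEc_{jz}^2+\frac{K_jE\Lambda_j^2}{k_j^2s_j}.
$$
The second term is $O(V_j)$. So is the first when $k_j<K_j$. Thus $\Gamma_j\le C(V_j+\ell_j^{2\alpha}+1/q_j)$ in all cases. Summing geometric series and using (3),
$$
\sum_j\sqrt{\Gamma_j}\le C\big(\sqrt V+1+q_{j_1}^{-1/2}\big)\le C\sqrt V.
$$
Minkowski's inequality gives the mean-square bound.

3. **Linear functionals.** Adding the variances from selecting cells and drawing symbols gives
$$
E\left(\int\varphi(\tilde c_j-c_j)\,d\nu_h\right)^2\le\Gamma_j/K_j.
$$
Since $K_j\ge(h/\bar\delta)^d=V^2\eta^{-2}$, the square roots of these bounds sum to $O(\eta)$. The uncompressed sum is $\hat e_{j_1}-\hat e_{j_0}$, whose contribution is $O(\eta)$ by (4).

4. **Length.** There are $\binom{2k_j+s_j}{s_j}$ possible multisets. Since $k_j\le2s_j/\min(1,q_j)$, encoding one takes at most $Cs_j\log(\mathrm e+1/q_j)$ bits. Each $\Lambda_j$ lies between two fixed powers of $n$, so it takes $O(\log n)$ bits.

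   There are $O(\log n)$ levels, and
$$
K_j\sigma_j^2/V_j\le2^{-(d/2-\alpha)(j_1-j)}K_{j_1}\sigma_{j_1}^2/V.
$$
Finally, $K_{j_1}\sigma_{j_1}^2/V\asymp B_0^\to(\eta)$ and $q_j\ge cN\delta^d$. The total length is $O(B^\to(\eta)+\log^2n)=O(B^\to(\eta))$. ∎

## B Communication lower bounds

### B.1 Information contraction for sparse inputs

Let $U$ and $W$ be inputs held by the registry and the study. Write $P$ for their joint law and $\bar P$ for the product of its marginals. Running a protocol extends both laws to its transcript $\Pi$. Mutual informations refer to $P$ unless marked otherwise, and $\bar E$ denotes expectation under $\bar P$.

The probability of any partial transcript factors into a function of $U$ times a function of $W$. Under $\bar P$, the inputs therefore remain independent given a partial transcript. A bit sent by one party also leaves the posterior of the other's input unchanged.

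We use the variational inequality

$$
\int\varphi\,d\nu\le \mathrm{KL}(\nu\|\mu)+\log\int\exp(\varphi)\,d\mu. \tag{6}
$$

If $\int\varphi\,d\mu=0$, $|\varphi|\le1$, and $\mu(\varphi\ne0)\le p\le1$, it implies

$$
\left(\int\varphi\,d\nu\right)^2\le\frac{8\,\mathrm{KL}(\nu\|\mu)}{\log(\mathrm e/p)}. \tag{7}
$$

To see this, put $\Lambda=\log(\mathrm e/p)$. For $|t|\le\Lambda/2$,

$$
\int\exp(t\varphi)\,d\mu\le1+\tfrac12pt^2\exp(\Lambda/2)\le1+t^2/\Lambda .
$$

For larger $|t|$, the integral is at most $\exp|t|\le\exp(2t^2/\Lambda)$. Apply (6) to $t\varphi$ with $t=(\Lambda/4)\int\varphi\,d\nu$.

**Lemma 3 (One pair of inputs).** Suppose $dP/d\bar P=1+f(U)g(W)$, where $\bar Ef=\bar Eg=0$ and $|fg|\le1/2$. Suppose also that, for some $0<p\le q\le1$,

$$
|g|\le G,\qquad \bar P(g\ne0)\le p,\qquad \bar E\exp(f^2/F^2)\le1+q.
$$

Then every finite protocol with private randomness satisfies

$$
I(U;W)-I(U;W\mid\Pi)\le\chi\,I(U,W;\Pi),
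$$

where, for a universal $C$,

$$
\chi=CF^2G^2\times
\begin{cases}
q/\log(\mathrm eq/p),&\text{for any protocol},\\
p,&\text{for a one-way protocol},\\
p/\log(\mathrm e/q),&\text{if one-way, }|f|\le F,\text{ and }\bar P(f\ne0)\le q .
\end{cases}\tag{8}
$$

*Proof.*

1. **A quadratic bound.** Put $\bar f=\bar E[f\mid\Pi]$ and $\bar g=\bar E[g\mid\Pi]$. The likelihood ratios of $(U,\Pi)$, $(W,\Pi)$, and $\Pi$ are $1+f\bar g$, $1+\bar fg$, and $1+\bar f\bar g$. Hence
$$
\begin{aligned}
I(U;W)-I(U;W\mid\Pi)
&=\mathrm{KL}(P_{U\Pi}\|\bar P_{U\Pi})+\mathrm{KL}(P_{W\Pi}\|\bar P_{W\Pi})-\mathrm{KL}(P_\Pi\|\bar P_\Pi)\\
&\le\bar E[f^2\bar g^2]+\bar E[\bar f^2g^2].
\end{aligned}\tag{9}
$$

2. **Posterior means.** Let $J=I_{\bar P}(U,W;\Pi)$. Since $d\bar P/dP\le2$,
$$
J\le\bar E\,\mathrm{KL}(P_{\Pi\mid U,W}\|P_\Pi)\le2I(U,W;\Pi).
$$
The exponential moment condition and centering give $\bar E\exp(tf)\le\exp(Ct^2F^2)$. Applying (6) and (7) to posteriors yields
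$$
\bar E\bar f^2\le CF^2J,\qquad \bar E\bar g^2\le8G^2J/\log(\mathrm e/p). \tag{10}
$$

3. **One-way protocols.** Here $W$ is independent of $\Pi$ under $\bar P$. Thus $\bar g=0$, and (9) is at most $G^2p\,\bar E\bar f^2$. Equation (10) gives the second case of (8). Applying (7) to $f/F$ gives the third.

4. **Stopping an interactive protocol.** Let $\Pi_i$ be the first $i$ bits, and define
$$
x_i=\frac{\bar E[f^2\mid\Pi_i]}{F^2q},\qquad
y_i=\frac{\bar P(g\ne0\mid\Pi_i)}p,\qquad \Theta=8\sqrt{q/p}.
$$
Both processes start at or below one. Write $x,y$ for their final values. Stop when $x_i>2$, when $y_i>\Theta$, or when the protocol ends. Call this time $i_*$, and let $\mathcal E$ be the event that a threshold is crossed.

   Let $D_U,D_W$ be the divergences of the stopped posteriors from their priors under $\bar P$. Each has mean at most $J$. Inequality (6), applied to $f^2/F^2$, gives $q(x_{i_*}-1)\le D_U$. When $y_{i_*}\ge1$, applying it to $(\log y_{i_*})1\{g\ne0\}$ gives $py_{i_*}(\log y_{i_*}-1)\le D_W$. Consequently,
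$$
\bar E[x_{i_*}1\{x_{i_*}>2\}]\le\frac{2J}q,\qquad
\bar E[y_{i_*}1\{y_{i_*}>\Theta\}]\le\frac{2J}{p\log\Theta}.
$$

   By conditional independence, $x_iy_i$ is a martingale. Each bit changes only one factor, so the other is still at or below its threshold at a crossing. Therefore
$$
\bar E[xy1_{\mathcal E}]=\bar E[x_{i_*}y_{i_*}1_{\mathcal E}]
\le\frac{2\Theta J}q+\frac{4J}{p\log\Theta}\le\frac{CJ}{p\log\Theta}. \tag{11}
$$
The last step uses $\Theta/q=64/(p\Theta)$.

5. **Combination.** Outside $\mathcal E$, we have $x\le2$ and $y\le\Theta$. Everywhere, $\bar f^2\le F^2qx$ and $\bar g^2\le G^2py$. Thus (9) is at most
$$
2F^2q\,\bar E\bar g^2+\Theta G^2p\,\bar E\bar f^2+2F^2G^2pq\,\bar E[xy1_{\mathcal E}].
$$
Apply (10) and (11), with $\Theta p=64q/\Theta$ and $\log\Theta\ge\frac12\log(\mathrm eq/p)$. This gives the first case of (8). ∎

**Lemma 4 (Independent cells).** Let $(U_z,W_z)$ be finitely many independent pairs satisfying Lemma 3 with a common $\chi\le1/2$. Every deterministic $B$-bit protocol of the corresponding type on the vectors $U,W$ satisfies

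$$
\mathrm{KL}(P_{W\Pi}\|\bar P_{W\Pi})\le4\chi B.
$$

*Proof.* Since $\bar P_{U\mid W,\Pi}=\bar P_{U\mid\Pi}$, the chain rule gives

$$
I(U;W)\ge \mathrm{KL}(P_{W\Pi}\|\bar P_{W\Pi})+I(U;W\mid\Pi).
$$

Order the cells and put $C_z=(U_{<z},W_{>z})$. Another use of the chain rule gives $I(U;W\mid\Pi)\ge\sum_zI(U_z;W_z\mid\Pi,C_z)$. The divergence is therefore at most $\sum_z\Delta_z$, where

$$
\Delta_z=I(U_z;W_z)-I(U_z;W_z\mid\Pi,C_z).
$$

The variable $C_z$ is independent of $(U_z,W_z)$. Given it, the registry can privately sample $U_{>z}$ and the study can privately sample $W_{<z}$. They can thus simulate $\Pi$ by a protocol of the same type on $(U_z,W_z)$. Lemma 3 gives

$$
\Delta_z\le\chi I(U_z,W_z;\Pi\mid C_z)
=\chi\{\Delta_z+I(U_z;\Pi\mid W_z,C_z)+I(W_z;\Pi\mid U_z,C_z)\}.
$$

Independence across cells implies

$$
\sum_zI(U_z;\Pi\mid W_z,C_z)\le\sum_zI(U_z;\Pi\mid W,U_{<z})=I(U;\Pi\mid W)\le B.
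$$

The other sum is bounded in the same way, in reverse order. Hence $(1-\chi)\sum_z\Delta_z\le2\chi B$. ∎

### B.2 The prior

Fix an admissible $\eta$, a resolution $\ell\in\{\delta,\bar\delta\}$, and a small constant $c_1>0$. Set

$$
a=c_1\ell^\alpha,\qquad t=c_1^2\eta,\qquad b=t/a\le c_1\ell^\beta.
$$

Let $H(x)=H_0((x-x_0)/h)$, where $H_0$ is a fixed smooth function supported in $[-1/2,1/2]^d$, with $0\le H_0\le1$ and $H_0(0)=1$.

For $z\in\mathbb Z^d$, let $\mathcal D_z$ be the open cube of side $2\ell$ centered at $\ell z$, and define

$$
\phi_z(x)=1_{\mathcal D_z}(x)\prod_{i=1}^d\cos\left\{\frac\pi2\left(\frac{x_i}\ell-z_i\right)\right\}.
$$

Let $\mathcal Z$ index the cubes that meet $C_h$. Then $|\mathcal Z|\le C(h/\ell)^d$ and $\sum_{z\in\mathcal Z}\phi_z^2=1$ on $C_h$. For large $n$, these cubes lie in $[0,1]^d$. Give $z$ the color $z\bmod2\in\{0,1\}^d$. Cubes of the same color are disjoint.

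Draw independent uniform signs $\lambda_z$ for $z\in\mathcal Z$. For $s\in\{-1,1\}$, put

$$
u=a\sum_z\lambda_z\phi_z,\qquad u_{-z}=u-a\lambda_z\phi_z,
$$

$$
y_z(x,s)=H(x)\left\{t\phi_z(x)^2\big(s-u_{-z}(x)\big)-b\big(1-u_{-z}(x)^2\big)\lambda_z\phi_z(x)\right\}.
$$

For a vector $\theta$ with one sign per color, let $y_\theta=\sum_z\theta_{z\bmod2}\,y_z$. Write $s^A=2A-1$ and $s^Y=2Y-1$. Define a law by uniform $X$ and

$$
E[s^A\mid X]=u(X),\qquad E[s^Y\mid X,s^A]=y_\theta(X,s^A).
$$

Take treatment and the two potential responses to be conditionally independent given $X$.

The functions $u$ and $y_\theta(\cdot,s)$ are bounded by $Ca$ and $Cb$. Their Lipschitz constants are at most $Ca/\ell$ and $Cb/\ell$. Their $H^\alpha$ and $H^\beta$ norms, respectively, are therefore at most $Cc_1$. For small $c_1$, every $\theta$ gives a probability law.

If all entries of $\theta$ equal $+1$, or all equal $-1$, then $\tau=\pm tH$ and $\|\tau\|_{H^\gamma}\le Cc_1^2$. These two families lie in $\mathcal M$ for small $c_1$, and their targets are $\pm t$. Mixed vectors $\theta$ serve only as intermediate comparisons.

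Finally, averaging over $\lambda_z$ alone gives the exact cancellation

$$
E_{\lambda_z}[(1+su)y_z]=tH\phi_z^2\{(1+su_{-z})(s-u_{-z})-s(1-u_{-z}^2)\}=0. \tag{12}
$$

### B.3 Reduction from the original records

Put

$$
p_0=2n(2\ell)^d,\qquad q_0=2N(2\ell)^d,\qquad p=\min(1,p_0),\qquad q=\min(1,q_0).
$$

By (3), $p_0\le2^{d+1}$. Fix $\kappa>0$ and, for a sufficiently large constant $C$, define the count bounds

$$
k=\begin{cases}C,&n\ell^d\le n^{-\kappa},\\ C\log n,&\text{otherwise},\end{cases}
\qquad
M=\begin{cases}C,&N\ell^d\le n^{-\kappa},\\ C\max(q_0,\log n),&\text{otherwise}.\end{cases}
$$

**Lemma 5 (Testing bound).** Let $G=Ckb$ and $F^2=C\min(1,Ma^2)$, and take $\chi$ from (8). The first case may also be used with $q=1$. The third may be used when $N\ell^d\le n^{-\kappa}$. For sufficiently small fixed $c_1$ and large $n$, every protocol of the corresponding type with $B\le c/\chi$ has worst-case risk at least $t/2$.

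*Proof.*

1. **Poisson samples.** Give the parties independent Poisson samples of mean sizes $2n$ and $2N$. Each orders its records randomly and runs the protocol on the required number. The probability of a shortage is $o(1)$, uniformly over the laws, and any fixed convention may be used in that case.

   We may regard all randomness as public and condition on it. It suffices to bound the total variation between the output laws for two vectors $\theta,\theta'$ that differ in one color. There are $2^d$ such steps between the two families in $\mathcal M$. From now on, $z$ ranges over the changed color, whose sign is denoted by $\theta_c$.

2. **Public information.** Reveal the signs $\lambda$ of all other colors and all records outside $\bigcup_z\mathcal D_z$. Their law involves neither $\theta_c$ nor the remaining signs.

   Generate the study's records in $\mathcal D_z$ as follows. Draw $n_z$ from the Poisson$(p_0)$ law conditioned to be positive, and draw $n_z$ complete records in the cube. With independent probability $p'=1-\exp(-p_0)\le p$, give all of them to the study. Otherwise give it none. This produces the correct Poisson sample.

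   Reveal $n_z$ and the covariates and treatments of these records, *whether or not the study receives them*. Let $\omega$ collect everything revealed. Its law is the same under $\theta$ and $\theta'$.

   The study's remaining input $W_z$ is the response vector if it received the records, and an empty symbol otherwise. The registry's input $U_z$ is its sample in $\mathcal D_z$. Given $\omega$, the triples $(\lambda_z,U_z,W_z)$ are independent across cells. Also, $U_z$ and $W_z$ are independent given $(\omega,\lambda_z)$.

   Let $\pi_z=P(\lambda_z=1\mid\omega)$. Each revealed treatment changes the log odds by $O(a)$, so $|2\pi_z-1|\le Cn_za$.

3. **Count bounds.** There are at most polynomially many cells. Poisson tail bounds show that, with probability $1-o(1)$, every $n_z$ is at most $k$ and every registry cell count is at most $M$.

   Restrict to values of $\omega$ with all $n_z\le k$, and condition on the event that all registry counts are at most $M$. This costs $o(1)$ in total variation. It preserves the independence statements in step 2, because the counts are independent of one another and of the signs. Note that $kb=o(1)$.

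4. **The hypotheses of Lemma 3.** Given $\omega$, define
$$
f(U_z)=P(\lambda_z=1\mid U_z)-\pi_z,\qquad
g(w)=\frac{P(W_z=w\mid\lambda_z=1)-P(W_z=w\mid\lambda_z=-1)}{P(W_z=w)}.
$$
Both are centered, and Bayes' rule gives $dP/d\bar P=1+fg$.

   A nonempty response vector has conditional probability $p'2^{-n_z}\mathcal L_\theta(\lambda_z)$, where
$$
\mathcal L_\theta(\lambda_z)=\prod_{i\le n_z}\{1+s_i^Yy_\theta(X_i,s_i^A)\}=1+O(n_zb).
$$
Thus $|g|\le G$. Also, $g$ vanishes on the empty symbol, so $\bar P(g\ne0)\le p$. Since $|f|\le1$, we have $|fg|\le1/2$ for large $n$.

   The function $f$ vanishes when the registry cell is empty. Otherwise, $|f|$ is at most the absolute log likelihood ratio of its records. Given $\lambda_z$ and the count, this log ratio is a sum of at most $M$ independent terms. Each is bounded by $Ca$ and has mean $O(a^2)$.

   If $Ma^2\le1$, Hoeffding's inequality shows that the conditional mean of $\exp(f^2/F^2)$ is at most two. If $Ma^2>1$, the same follows from $|f|\le1$. The cell is nonempty with probability at most $q$, so $\bar E\exp(f^2/F^2)\le1+q\le2$. When $M$ is constant, enlarging the constant in $F$ also gives $|f|\le F$.

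   We have $\chi=o(1)$. Lemma 4 and Pinsker's inequality now give
$$
\mathrm{TV}\big(P^\theta_{W\Pi\mid\omega},\bar P^\theta_{W\Pi\mid\omega}\big)\le\sqrt{2\chi B}, \tag{13}
$$
and likewise for $\theta'$.

5. **Comparing the product laws.** The law of $U$ given $\omega$ does not depend on $\theta$. It remains to compare the laws of $W$. If $n_z=1$, (12) says that the posterior mean of $y_z(X_1,s_1^A)$ is zero. The law of $W_z$ is then the same under $\theta$ and $\theta'$.

   For $n_z\ge2$, on $\mathcal D_z$ write
$$
y_\theta=y^0+\theta_c\lambda_zy^1+O(t).
$$
Here $y^1=-bH(1-u_{-z}^2)\phi_z$, and $y^0$ is the contribution of the other colors with $\lambda_z$ replaced by zero. That replacement changes each $u_{-z'}$ by at most $a$, and hence each $y_{z'}$ by $O(ab)=O(t)$. Both $y^0$ and $y^1$ are $O(b)$, and neither involves $\lambda_z$ or $\theta_c$.

   Therefore $\mathcal L_\theta(\lambda_z)=\tilde{\mathcal L}(\theta_c\lambda_z)+O(n_zt)$, where
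$$
\tilde{\mathcal L}(\pm1)=\prod_{i\le n_z}\{1+s_i^Y(y_i^0\pm y_i^1)\}=1+O(n_zb).
$$
Changing $\theta_c$ changes the posterior mean of $\mathcal L_\theta$ by at most
$$
|2\pi_z-1|\,|\tilde{\mathcal L}(1)-\tilde{\mathcal L}(-1)|+Cn_zt\le Cn_z^2t.
$$
Both posterior means are at least $1/2$. Bounding KL by chi-square in each cell gives
$$
\mathrm{KL}\big(P^\theta_{W\mid\omega}\|P^{\theta'}_{W\mid\omega}\big)\le Cpt^2\sum_zn_z^4\,1\{n_z\ge2\}.
$$
Since $p_0$ is bounded, $E[n_z^41\{n_z\ge2\}]\le Cp_0$. The right side has expectation at most
$$
C(h/\ell)^d(n\ell^d)^2t^2\le Cc_1^4n^2\eta^D\bar\delta^d=Cc_1^4. \tag{14}
$$

6. **Testing.** The output is a function of $(\omega,W,\Pi)$. By (13), (14), Pinsker's inequality, and data processing, its laws under the two families in $\mathcal M$ have total variation at most
$$
2^d\left(2\sqrt{2\chi B}+Cc_1^2\right)+o(1).
$$
Choose $c_1$ and then $c$ so that this is at most $1/2$ for large $n$. Since $|T-t|+|T+t|\ge2t$, the two Bayes risks sum to at least $2t(1-1/2)=t$. One of them is at least $t/2$. ∎

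## C Proofs of the main results

**Proof of Theorem 1.** We verify the condition of Lemma 1. The first average in Algorithm 1 has variance at most $C/(nh^d)\le C\eta^2$. By (4),

$$
E\int(\hat e^{\rm st})^2d\nu_h\le1+\frac C{n\bar\delta^d}\le CV.
$$

Equations (3)–(5) show that $\Psi_{n_1}(\hat e^{\rm st})$ is unbiased for $E[w\psi e_{j_0}]$, with variance $O(\eta^2)$. This settles the case $m<n$.

Suppose $m\ge n$. For the one-way protocol, Lemma 2 and (5) give an unbiased correction with variance $O(\eta^2)$ and the required message length.

For the interactive protocol, put $u=\hat e_{j_1}-\hat e_{j_0}$. By (4) and smoothness,

$$
E\int u^2d\nu_h\le C\left(\bar\delta^{2\alpha}+\frac1{N\delta^d}\right)=C\eta^2B_0^{\leftrightarrow}(\eta).
$$

By (3), $1\le B_0^{\leftrightarrow}(\eta)\le2nh^d$. Hence $k_0h^d\asymp B_0^{\leftrightarrow}(\eta)$. Equations (4) and (5) show that $\Psi_{k_0}(u)$ is an unbiased correction with variance $O(\eta^2)$. Rounding adds expected error at most $\eta$.

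The early stop has probability at most $\exp(-k_0h^d/3)=O(\eta)$, and the loss is bounded. Each cell index and each rounded reply has polynomially many possible values, uniformly in $m$. The protocol therefore uses $O(B_0^{\leftrightarrow}(\eta)\log n)$ bits. ∎

**Proof of Theorem 2.** Apply Lemma 5 with $\kappa_0$ for the first assertion and with $\min(\kappa,\kappa_0)$ for the others. Recall that $ab=t\asymp\eta$.

1. **One-way protocols.** Take $\ell=\delta$. By (3), $k$ is constant. The second case of (8) gives
$$
\frac1\chi\ge\frac c{\eta^2n\delta^d}\left(\delta^{2\alpha}+\frac1M\right).
$$
We always have $1/M\ge c\min\{1,1/(N\delta^d)\}/\log n$. Thus $1/\chi\ge cB_0^\to(\eta)/\log n$. The logarithm in $B^\to(\eta)$ is $O(\log n)$, so the first assertion follows.

   If $N\delta^d\ge n^\kappa$, then $M\asymp N\delta^d$ and $1/\chi\ge cB^\to(\eta)$. If $N\delta^d\le n^{-\kappa}$, then $M$ is constant. The third case of (8) gives
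$$
\frac1\chi\ge\frac{c\log(\mathrm e/q)}{\eta^2n\delta^d}\ge cB^\to(\eta).
$$

2. **Interactive protocols at the fine scale.** Again take $\ell=\delta$. Then
$$
\frac1\chi\ge\frac{c\log(\mathrm eq/p)}{\eta^2Mq}.
$$
We always have $Mq\le CN\delta^d\log n$. Under the conditions for the exact order, $Mq\le CN\delta^d$ and
$$
q/p\asymp\min\{1/(n\delta^d),N/n\}\ge n^{\min(\kappa,\kappa_0)}.
$$
Hence $1/\chi\ge c/(\eta^2N\delta^d\log n)$ in general. Under those conditions, $1/\chi\ge c\log n/(\eta^2N\delta^d)$.

3. **Interactive protocols at the study's scale.** Take $\ell=\bar\delta$, and use $q=1$ and $F\le C$. Here $p\asymp1/V$, so
$$
\frac1\chi\ge\frac{c\,\bar\delta^{2\alpha}\log(\mathrm eV)}{\eta^2k^2}.
$$
In general, $k\le C\log n$. If $\eta\ge n^\kappa r_o(n)$, then $V\ge n^{\kappa D}$, so $k$ is constant and $\log(\mathrm eV)\ge c\log n$.

The larger of the bounds in steps 2 and 3 is at least $cB^{\leftrightarrow}(\eta)/(\log n)^3$ in general. It is at least $cB^{\leftrightarrow}(\eta)$ under the conditions for the exact order. ∎

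**Proof of Proposition 1.** Read (1) as a formula for all $\eta>0$. Solving its terms gives $B\le B_0^\bullet(\rho^\bullet)\le2B$. Since $2\alpha<d$,

$$
B_0^\bullet(K\eta)\le K^{-2}B_0^\bullet(\eta)\qquad(K\ge1). \tag{15}
$$

For the upper bound, put $\eta'=C(\log n)^{1/2}\rho^\bullet$. If $\eta'>r_*(n,0)$, use (2). Otherwise, (15) shows that Theorem 1 applies within budget at $\eta=\max\{\eta',r_*(n,m)\}$.

For the lower bound, put $\eta'=c(\log n)^{-3/2}\rho^\bullet$. If $\eta'<r_*(n,m)$, use (2). Otherwise, (15) shows that Theorem 2 applies at $\eta=\min\{\eta',r_*(n,0)\}$. ∎

**Proof of Proposition 2.** Write $r_*=r_*(n,m_n)$. At $\eta=r_*$,

$$
nNh^d\delta^d\eta^2=1,\qquad V=\frac1{N\delta^d}=\left(\frac{n^{q_*}}N\right)^{1/(1+q_*)}.
$$

The last quantity is of the order of a positive power of $n$. Therefore

$$
B^{\leftrightarrow}(r_*)\asymp nh^d\log n,\qquad B^\to(r_*)\asymp Nh^d\log n.
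$$

There is a $\kappa>0$ such that, for every fixed $K\ge1$, the target $Kr_*$ is eventually admissible and satisfies all conditions of Theorem 2. Moreover,

$$
K^{-C}B^\bullet(r_*)\le B^\bullet(Kr_*)\le K^{-2}B^\bullet(r_*).
$$

If $\liminf B_n/B^\bullet(r_*)>0$, Theorem 1 with a large fixed $K$ gives risk $O(r_*)$. Conversely, suppose the risk is eventually at most $C_0r_*$. Choose $K\ge1$ with $cK>C_0$, where $c$ is the constant of Theorem 2. That theorem forces $B_n>cB^\bullet(Kr_*)$ eventually, so the lower limit is positive. ∎

## References

[CS] CausalSmith working paper `stat_twosample_pointcate_annotation_frontier_v1`. https://causalsmith.org/papers/stat_twosample_pointcate_annotation_frontier_v1.

A. Andoni, T. Malkin, and N. S. Nosatzki (2019). Two party distribution testing: communication and security. *ICALP*.

B. Barak, M. Braverman, X. Chen, and A. Rao (2013). How to compress interactive communication. *SIAM Journal on Computing* 42.

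P. Gopalan, R. Meka, P. Raghavendra, M. Singhal, and A. Wigderson (2025). The communication complexity of distributed estimation. arXiv:2511.21015.

U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz (2019). Communication complexity of estimating correlations. arXiv:1901.09100.

Y. Hou and Z. Li (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.

E. H. Kennedy, S. Balakrishnan, J. M. Robins, and L. Wasserman (2024). Minimax rates for heterogeneous causal effect estimation. *Annals of Statistics* 52, 793–816.

J. Liu (2021). A few interactions improve distributed nonparametric estimation, optimally. arXiv:2107.00211.

J. Liu, P. Cuff, and S. Verdú (2017). Secret key generation with limited interaction. *IEEE Transactions on Information Theory* 63.

M. Pătraşcu (2011). Unifying the landscape of cell-probe lower bounds. *SIAM Journal on Computing* 40.

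G. Pisier (1981). Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, École Polytechnique.

J. Robins, L. Li, E. Tchetgen Tchetgen, and A. van der Vaart (2009a). Quadratic semiparametric von Mises calculus. *Metrika* 69.

J. Robins, E. Tchetgen Tchetgen, L. Li, and A. van der Vaart (2009b). Semiparametric minimax rates. *Electronic Journal of Statistics* 3.

B. Szabó and H. van Zanten (2020). Adaptive distributed methods under communication constraints. *Annals of Statistics* 48.

A. Zaman and B. Szabó (2022). Distributed nonparametric estimation under communication constraints. arXiv:2204.10373.
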